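\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Semi-Truthful Auctions with Budgets:\\ One Good and Several Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auction is semi-truthful if no bidder can gain by understating. We ask when this property can be combined with Pareto optimality and high revenue. For one divisible good, sold in $s$ advertising slots, we allow each bidder's utility to be a private concave value minus a private convex cost of payment, which covers hard and soft budgets. Our auction, Tariff-Cut, is semi-truthful, individually rational, and Pareto optimal for the reported types. If values are linear and every lie is an overstatement, its revenue is at least the market clearing revenue minus $s$ times the largest budget. No such guarantee exists for two goods with diminishing returns in one of them, or for three goods with linear values, when values may be zero or arbitrarily large. There, every deterministic, semi-truthful, individually rational and Pareto optimal auction sometimes raises less than the two smallest budgets together, although market clearing collects every budget.

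\medskip
\noindent\textbf{Keywords:} Multi-Unit Auctions, Budget Constraints, Semi-Truthfulness, Sponsored Search
\end{abstract}

\section{Introduction}

Consider a retailer who buys clicks on the query ``running shoes.'' Her warehouse can handle only so many orders, so later clicks are worth less to her than earlier ones. She has an advertising allowance, which she can exceed by borrowing, up to a limit. She may also want to appear on the query ``hiking boots,'' and to pay for both from the same account.

For bidders like her, truthfulness and Pareto optimality are incompatible. Hafalir, Ravi and Sayedi (2012) proposed to keep the half of truthfulness that protects the auctioneer. In their Sort-Cut auction a bidder may gain by overstating her value or budget, but never by understating them. Following an early version of their paper, we call such an auction \emph{semi-truthful}. Sort-Cut is Pareto optimal for the reported types, and its revenue is within one budget of the market clearing revenue. Its analysis is specific to one good, constant values per click, and hard budgets. Its authors suggest extending it to several slots, soft budgets, and several goods.

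We ask which of these restrictions matter to the existence of \emph{any} auction with such properties. The answer is that the number of goods matters, while for one good the shape of values and budgets does not.

For one good we construct an auction, \emph{Tariff-Cut}, that is semi-truthful, individually rational, and Pareto optimal for the reported types (Theorem~\ref{th:main}). It allows any concave value for clicks, any convex cost of spending, and any number $s$ of slots. When every lie is an overstatement, its revenue is at least that of a uniform price at which the supply would sell out with any one bidder absent. For linear values this is at least the market clearing revenue minus $s$ times the largest budget, and the factor $s$ cannot be reduced (Theorem~\ref{th:rev} and Example~\ref{ex:tight}).

Tariff-Cut works in two passes. It first quotes each bidder a tariff, namely the Vickrey prices generated by her rivals' demand curves. It then computes what each bidder would pay for another click, given that she is charged by her tariff, and allocates accordingly. A bidder who understates leaves her own tariff unchanged and weakens her own claim. She also makes her rivals' tariffs cheaper, which leaves them richer and strengthens their claims. Both effects move her back along her tariff. The main step is to show that the truth never carries her past her favorite point on it.

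For several goods the conclusion is reversed (Theorem~\ref{th:imp}). Suppose there are two goods with diminishing returns in one of them, or three goods with linear values, and that values may be zero or arbitrarily large. Then every deterministic, semi-truthful, individually rational and Pareto optimal auction can be held below the sum of the two smallest budgets, at a profile where market clearing collects all budgets. This is so even if budgets are public. The reason is that a bidder who exhausts her budget cares only about the relative values of goods. If all her values are large, she can misstate these ratios in any direction by understating. Two goods with linear values remain open.

Section 2 defines the model and the auction, and Section 3 proves its incentive and efficiency properties. Section 4 compares its revenue with market clearing. Section 5 treats several goods, and Section 6 concludes.

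\subparagraph{Related Literature}

Dobzinski et al. (2012) show that, with linear values, an adaptive clinching auction is truthful and Pareto optimal for public budgets, and that no deterministic auction is so for private budgets. Bhattacharya et al. (2010) show that understating a budget does not pay in that auction. Goel et al. (2012) and Colini-Baldeschi et al. (2011) extend clinching to several slots, and Goel et al. (2014) to more general payment constraints. These extensions keep values linear and constraints public.

Without linearity, truthfulness fails even for public budgets (Lavi and May 2012; Goel et al. 2012; Colini-Baldeschi et al. 2011). Baisa (2020) proves a related impossibility for multi-dimensional types with income effects. We know of no earlier semi-truthful, Pareto optimal auction with a revenue guarantee for private diminishing values and private budgets.

Our first pass is the auction of Vickrey (1961) applied to demand curves. Baisa (2016) shows that, with income effects, bidders in the Vickrey auction want to bid above these curves and the outcome is generally inefficient. Our second pass restores efficiency for the reported types. The comparative statics we use are of the kind developed by Topkis (1978).

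D\"utting et al. (2012) rule out truthful, individually rational, Pareto optimal auctions for two divisible goods with linear values and public budgets. Their proof uses a bidder who overstates one value and understates another, a lie that semi-truthfulness does not exclude. Indeed, giving each good free to the bidder who values it most is semi-truthful and Pareto optimal, so our negative result has to be about revenue. Its proof for three goods passes to a two-person exchange economy, and the argument there is a relative of the dictatorship theorem of Schummer (1997).

\section{The Model and Tariff-Cut}

A set $N$ of $n$ bidders competes for clicks. There are $s\le n$ slots, which deliver $\gamma_1\ge\dots\ge\gamma_s>0$ clicks. Let $\Gamma(k)$ be the total for the best $\min\{k,s\}$ slots, and let $m=\Gamma(s)$. A bidder occupies one slot at a time, and time can be shared. Writing $x(S)=\sum_{j\in S}x_j$, the feasible allocations are
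\[
X=\{x\in\mathbb R_+^n:\ x(S)\le\Gamma(|S|)\text{ for all }S\subseteq N\}.
\]
The case $s=1$ is the multi-unit setting of Sort-Cut. For $\lambda\in\mathbb R^n$ let $S_t=\{j:\lambda_j>t\}$. Filling the slots in order of $\lambda$ shows that
\[
h(\lambda):=\max_{y\in X}\lambda\cdot y=\int_0^\infty\Gamma(|S_t|)\,dt .
\]
Hence, for $\lambda\ge0$ and $x\in X$,
\begin{equation}\label{eq:tight}
\lambda\cdot x=h(\lambda)\iff x(S_t)=\Gamma(|S_t|)\text{ for all }t\ge0 .
\end{equation}

Bidder $i$ has a private type $(V_i,\phi_i,b_i)$ with $b_i\in(0,\infty]$. Her utility from $z$ clicks and payment $p\le b_i$ is
\[
u_i(z,p)=V_i(z)-\phi_i(p),
\]
and it is negative if $p>b_i$. The value $V_i$ is concave and nondecreasing on $[0,\infty)$. The cost $\phi_i$ is convex and strictly increasing on $(-\infty,b_i]$. Both vanish at zero and are Lipschitz on bounded sets. A hard budget is the case $\phi_i(p)=p$, and a soft budget is a $\phi_i$ that becomes steeper.

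Primes denote right derivatives, with $\phi_i'(p)=\infty$ for $p\ge b_i$. The subscript $-$ denotes a left derivative. Bidder $i$'s \emph{willingness to pay} for another click is
\[
w_i(z,p)=V_i'(z)/\phi_i'(p)\qquad(z,p\ge0).
\]
It is bounded, and nonincreasing in both arguments.

\begin{definition}
A report $\hat w_i$ \emph{understates} if $\hat w_i\le w_i$ everywhere, and \emph{overstates} if $\hat w_i\ge w_i$ everywhere. The truth counts as both. An auction is \emph{semi-truthful} if, whatever the others report, no understatement gives a bidder more utility than the truth.
\end{definition}

Understatements include every combination of lower marginal values, higher marginal costs, and a lower budget. All auctions in this paper are deterministic. An auction is \emph{individually rational} if utilities are nonnegative. It is \emph{Pareto optimal} if no other allocation and payments make all bidders and the auctioneer weakly better off and one of them strictly better off. Both properties refer to the reported types.

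\begin{definition}
A \emph{curve} is a bounded nonincreasing function from $[0,\infty)$ to $[0,\infty)$. For a profile $f$ of curves, $\xi(f)$ is the maximizer of $\sum_j\int_0^{x_j}f_j$ over $X$ with the smallest Euclidean norm. For $0\le z\le\gamma_1$, the \emph{Vickrey tariff} of bidder $i$ is
\[
T_i^f(z)=F_i(0)-F_i(z),\qquad F_i(z)=\max\Big\{\sum_{j\ne i}\int_0^{y_j}f_j:\ y\in X,\ y_i=z\Big\}.
\]
\end{definition}

On $[0,\gamma_1]$ the tariff is continuous, convex and nondecreasing, and it does not depend on $f_i$. We extend it as a constant beyond $\gamma_1$.

We say that $\lambda$ \emph{supports} $x\in X$ for $f$ if $\lambda\cdot x=h(\lambda)$ and, for every $j$,
\[
f_j(z)\ge\lambda_j\text{ for }z<x_j,\qquad f_j(z)\le\lambda_j\text{ for }z>x_j .
\]
By the optimality conditions for concave programs, $x$ maximizes $\sum_j\int_0^{x_j}f_j$ exactly when some $\lambda$ supports it. Such a $\lambda$ is nonnegative.

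\begin{proposition}\label{p:sub}
If $\hat f_i\le f_i$ and $\hat f_j\ge f_j$ for all $j\ne i$, then $\xi_i(\hat f)\le\xi_i(f)$.
\end{proposition}

\begin{proposition}\label{p:tar}
(a) If $f_j\le\hat f_j$ for all $j\neq i$, then $(T_i^f)'\le(T_i^{\hat f})'$, and so $T_i^f\le T_i^{\hat f}$.

(b) If $\lambda$ supports $x$ for $f$, then $(T_i^f)'\le\lambda_i$ on $[0,x_i)$, and so $T_i^f(z)\le\lambda_iz$ on $[0,x_i]$.
\end{proposition}

Both propositions are proved in the Appendix. We can now define the auction.

\begin{definition}
Given the reports, \emph{Tariff-Cut} proceeds as follows.
\begin{enumerate}
\item It computes the inverse demand curves $d_i(z)=\sup\{q\ge0:\ w_i(z,qz)\ge q\}$ and the tariffs $P_i=T_i^d$.
\item It computes the curves $g_i(z)=w_i(z,P_i(z))$, allocates $x=\xi(g)$, and charges $p_i=P_i(x_i)$.
\end{enumerate}
\end{definition}

With one slot, the second step sorts all clicks by $g$ and cuts the list at the supply. Note that $w_i(z,qz)\ge q$ whenever $q<d_i(z)$, and that raising $w_i$ raises $d_i$.

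\begin{example}
Take the following market from Hafalir et al. There is one slot with $m=3$, and two bidders with hard budgets and linear values. Their (budget, value) pairs are $(16,10)$ and $(8,9)$. Then $d_1(z)=\min\{10,16/z\}$ and $d_2(z)=\min\{9,8/z\}$, and each bidder's marginal price at $z$ is her rival's curve at $3-z$. Bidder 1 exhausts her budget on about $2.81$ clicks, and bidder 2 pays about $1.06$ for the rest. Revenue is about $17.06$, whereas Sort-Cut raises $8$ in the limit where its floor price vanishes. Like Sort-Cut, Tariff-Cut is not truthful. By reporting the value $11$, bidder 2 raises her utility from about $0.67$ to about $2.62$.
\end{example}

\section{Semi-Truthfulness and Pareto Optimality}

The tariffs are computed from $d$ and the allocation from $g$. It is therefore not evident that a bidder wants every click she receives. The next proposition shows that she does.

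We need one inequality. Since $\Gamma(|S|)$ is submodular in $S$, the integral formula shows that $h$ is submodular. If $x,x^*\in X$ satisfy $\lambda\cdot x=h(\lambda)$ and $\lambda^*\cdot x^*=h(\lambda^*)$, then
\[
\lambda\cdot x+\lambda^*\cdot x^*\ \ge\ h(\lambda\vee\lambda^*)+h(\lambda\wedge\lambda^*)\ \ge\ (\lambda\vee\lambda^*)\cdot x+(\lambda\wedge\lambda^*)\cdot x^* .
\]
Rearranging,
\begin{equation}\label{eq:sub}
\sum_j(\lambda_j^*-\lambda_j)^+(x_j^*-x_j)\ge0 .
\end{equation}
If equality holds in \eqref{eq:sub}, then $(\lambda\vee\lambda^*)\cdot x=h(\lambda\vee\lambda^*)$.

\begin{proposition}\label{p:key}
The allocation $x$ of Tariff-Cut is supported for $g$ by a vector $\lambda$ such that, for every $j$,
\begin{enumerate}
\item[(i)] $d_j(z)\le\lambda_j$ for $z>x_j$;
\item[(ii)] $P_j'(z)\le\lambda_j\le g_j(z)$ for $z<x_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\lambda^*$ support $x^*=\xi(d)$ for $d$. By Proposition~\ref{p:tar}(b),
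\begin{equation}\label{eq:cheap}
P_j(z)\le\lambda_j^*z\qquad\text{for }z\le x_j^*.
\end{equation}
We claim that
\begin{equation}\label{eq:keen}
g_j(z)\ge\lambda_j^*\qquad\text{for }z<x_j^*.
\end{equation}
We may assume $\lambda_j^*>0$. Pick $z'\in(z,x_j^*)$, so that $d_j(z')\ge\lambda_j^*$. For $q$ slightly below $\lambda_j^*$ we have $qz'\ge\lambda_j^*z\ge P_j(z)$. Hence $g_j(z)\ge w_j(z',qz')\ge q$, which proves the claim.

Now let $\lambda$ be any vector that supports $x$ for $g$. If $\lambda_j^*>\lambda_j$, then $x_j\ge x_j^*$, because a point between $x_j$ and $x_j^*$ would otherwise contradict \eqref{eq:keen}. So every term of \eqref{eq:sub} is nonpositive, and hence zero. It follows that $x_j=x_j^*$ whenever $\lambda_j^*>\lambda_j$, and that $(\lambda\vee\lambda^*)\cdot x=h(\lambda\vee\lambda^*)$. Together with \eqref{eq:keen}, this shows that $\lambda\vee\lambda^*$ also supports $x$ for $g$. We may thus assume $\lambda\ge\lambda^*$.

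To prove (i), let $z>x_j$. If $z>x_j^*$, then $d_j(z)\le\lambda_j^*\le\lambda_j$. If $z\le x_j^*$, then for every $q>\lambda_j$ inequality \eqref{eq:cheap} gives $qz\ge P_j(z)$. So $w_j(z,qz)\le g_j(z)\le\lambda_j<q$, and again $d_j(z)\le\lambda_j$.

By (i), $\lambda$ supports $x$ for the curves $f_j=\max\{d_j,g_j\}$. The two parts of Proposition~\ref{p:tar} then give $P_j'\le(T_j^f)'\le\lambda_j$ on $[0,x_j)$, which proves (ii).
\end{proof}

\begin{theorem}\label{th:main}
On the types of Section 2, Tariff-Cut is semi-truthful, individually rational and Pareto optimal, and its payments are nonnegative. If $\phi_i(p)=p$ and $b_i=\infty$ for all $i$, it is the Vickrey auction.
\end{theorem}

\begin{proof}
Payments are nonnegative by construction. Under the hypothesis of the last sentence, $d_i=g_i=V_i'$, which gives the Vickrey auction.

\emph{Individual rationality.} Suppose $p_i>b_i$. Then $g_i$ vanishes just below $x_i$, so lowering $x_i$ preserves optimality and lowers the norm. This contradicts the definition of $\xi$, so $p_i\le b_i$. By convexity, $P_i(z)<b_i$ for $z<x_i$. At such $z$, the right derivative of $U_i(z)=u_i(z,P_i(z))$ is
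\[
\phi_i'(P_i(z))\,\big(g_i(z)-P_i'(z)\big),
\]
which is nonnegative by Proposition~\ref{p:key}(ii). Since $U_i$ is continuous on $[0,x_i]$,
\begin{equation}\label{eq:mono}
U_i\text{ is nondecreasing on }[0,x_i].
\end{equation}
In particular $U_i(x_i)\ge U_i(0)=0$.

\emph{Semi-truthfulness.} Let $i$ understate, and mark the resulting objects with hats. Her tariff is unchanged, so $\hat g_i\le g_i$. Also $\hat d_i\le d_i$. For $j\ne i$, Proposition~\ref{p:tar}(a) gives $\hat P_j\le P_j$, and therefore $\hat g_j\ge g_j$. By Proposition~\ref{p:sub}, $\hat x_i\le x_i$. By \eqref{eq:mono}, $U_i(\hat x_i)\le U_i(x_i)$.

\emph{Pareto optimality.} Take $\lambda$ from Proposition~\ref{p:key}. We claim that for each $i$ there is a subgradient $\kappa_i>0$ of $\phi_i$ at $p_i$ such that $\lambda_i\kappa_i$ is a supergradient of $V_i$ at $x_i$.

\begin{itemize}
\item Suppose $\lambda_i>0$. Letting $z\downarrow x_i$ in $g_i(z)\le\lambda_i$ gives $V_i'(x_i)\le\lambda_i\phi_i'(p_i)$. If $x_i>0$, letting $z\uparrow x_i$ in $g_i(z)\ge\lambda_i$ gives $\lambda_i\phi'_{i,-}(p_i)\le V'_{i,-}(x_i)$. So $\kappa_i=\max\{\phi'_{i,-}(p_i),\,V_i'(x_i)/\lambda_i\}$ works.
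\item Suppose $\lambda_i=0$. By Proposition~\ref{p:key}(i), $d_i$ vanishes beyond $x_i$. Since $d_i(z)>0$ wherever $V_i'(z)>0$, the value $V_i$ is maximal at $x_i$. So $\kappa_i=\phi'_{i,-}(p_i)$ works.
\end{itemize}

Consider an outcome $(y,r)$ that every bidder weakly prefers. It respects the budgets, so
\[
0\le u_i(y_i,r_i)-u_i(x_i,p_i)\le\kappa_i\big[\lambda_i(y_i-x_i)-(r_i-p_i)\big].
\]
Dividing by $\kappa_i$ and summing gives $\sum_i(r_i-p_i)\le\lambda\cdot(y-x)\le0$. The first inequality is strict if some bidder strictly gains. So there is no Pareto improvement.
\end{proof}

Some lies are neither understatements nor overstatements. A bidder never needs them.

\begin{proposition}\label{p:over}
Fix the reports of the others. For every report of bidder $i$ there is an overstatement, with her true $\phi_i$ and $b_i$, that gives her at least as much utility.
\end{proposition}

\begin{proof}
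Suppose the given report brings her $z_0$ clicks. If $P_i(z_0)>b_i$, the truth is better. Otherwise let her report the value $V_i(z)+K\min\{z,z_0\}$. Let $W$ be an upper bound on all $w_j$ with $j\ne i$. For large $K$, her new curve exceeds $W$ on $[0,z_0)$.

Let $\lambda$ support the new allocation $x$. If $x_i<z_0$, then $\lambda_i>W$, while $\lambda_j\le W$ for every $j\neq i$ with $x_j>0$. Then \eqref{eq:tight} with $t=W$ gives $x_i\ge\gamma_1\ge z_0$, a contradiction. So $x_i\ge z_0$. On $[z_0,x_i]$ her true and reported utilities along the tariff differ by a constant. By \eqref{eq:mono} for the reported type, she weakly prefers $x_i$ to $z_0$.
\end{proof}

\section{Market Clearing Prices and Tariff-Cut}

We compare revenue with two benchmarks. The first is meaningful for all types.

\begin{definition}
A price $q>0$ is \emph{secure} if for every $i$ there is $y\in X$ with $y_i=0$ and $y(N)=m$ such that $d_j\ge q$ on $[0,y_j)$ for all $j$. Let $\rho$ be the supremum of the secure prices, or zero if there are none.
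\end{definition}

Thus a price is secure if the supply sells out at that price whichever bidder stays away.

\begin{definition}
A \emph{market clearing outcome} consists of prices $\lambda^*\ge0$ and an allocation $x^*\in X$ such that each $x_j^*$ maximizes $u_j(z,\lambda_j^*z)$ over $z\ge0$, and $\lambda^*\cdot x^*=h(\lambda^*)$. Its revenue is $R^*=\lambda^*\cdot x^*$.
\end{definition}

With one slot, everyone who buys pays the same price, and this is the market clearing benchmark used for Sort-Cut. Below, $\rho$ and $R^*$ refer to the true types, and $b_{\max}$ is the largest true budget.

\begin{theorem}\label{th:rev}
If every report is an overstatement, the revenue of Tariff-Cut is at least $\rho m$. If moreover every true $V_j$ is linear, then for every market clearing outcome
\[
\rho m\ \ge\ R^*-s\max_j\lambda_j^*x_j^*\ \ge\ R^*-s\,b_{\max}.
\]
\end{theorem}

\begin{proof}
A price $q$ that is secure for the true types remains secure after overstatement. Fix such a $q$, a bidder $i$, and the corresponding $y$. Let $f_j$ equal $q$ on $[0,y_j)$ and zero afterwards. For these curves $F_i(0)=qm$ and $F_i(z)\le q(m-z)$. Since $f\le d$, Proposition~\ref{p:tar}(a) gives $P_i(z)\ge qz$ on $[0,\gamma_1]$.

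Next, all clicks are sold. Take $\lambda$ from Proposition~\ref{p:key} and let $S=\{j:\lambda_j>0\}$. By \eqref{eq:tight}, $x(S)=\Gamma(|S|)\ge y(S)$. For $j\notin S$, the curve $d_j$ vanishes beyond $x_j$, so $x_j\ge y_j$. Hence $x(N)=m$, and revenue is at least $qm$. This proves the first claim.

For the second claim, let $e_j=\lambda_j^*x_j^*\le b_j$ and $e=\max_je_j$. It suffices to show that every $q$ with $0<qm<R^*-se$ is secure.

Let $\lambda_0$ be the lowest price among bidders with $x_j^*>0$. Fewer than $s$ bidders face a higher price, since otherwise they would receive all clicks by \eqref{eq:tight}. So $R^*\le(s-1)e+\lambda_0m$, and hence $\lambda_0>q$.

If $x_j^*>0$, optimality of $x_j^*$ and linearity of $V_j$ give $w_j(z,p)\ge\lambda_j^*>q$ for all $z$ and all $p<e_j$. Therefore $d_j\ge q$ on $[0,e_j/q)$. This also holds, vacuously, if $x_j^*=0$.

Fix $i$, and set $\bar y_i=0$ and $\bar y_j=e_j/q$ for $j\ne i$. By the polymatroid formula of Edmonds (1970),
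\[
\max\{y(N):\ y\in X,\ y\le\bar y\}=\min_{S\subseteq N}\big[\Gamma(|S|)+\bar y(N\setminus S)\big].
\]
If $|S|\ge s$, the first term on the right is $m$. If $|S|<s$, the second is at least $(R^*-se)/q>m$. So the maximum is $m$, and $q$ is secure.
\end{proof}

For $s=1$ this is the bound of Sort-Cut, now valid for soft budgets too. The factor $s$ is needed by every auction with these properties.

\begin{example}\label{ex:tight}
Take $s$ slots with one click each, and $s$ bidders with hard budget $b$ and linear value $2b$. At the price $b$, market clearing raises $R^*=sb$. A Pareto optimal auction gives each bidder a whole slot whenever all reported values are positive. A bidder who reports the value $\eta>0$ pays at most $\eta$, by individual rationality. By semi-truthfulness she pays at most $\eta$ when she is truthful, for every small $\eta$. So the revenue is at most $0=R^*-s\,b_{\max}$.
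\end{example}

With one slot, the equilibria covered by Theorem~\ref{th:rev} include one that is Pareto optimal for the true types and loses no revenue at all.

\begin{proposition}\label{p:eq}
Let $s=1$ and $n\ge2$. Every market clearing outcome with $R^*>0$ is the outcome of an ex-post Nash equilibrium of Tariff-Cut in which all reports are overstatements.
\end{proposition}

\begin{proof}
Let $q=\max_j\lambda_j^*$. By \eqref{eq:tight}, $x^*(N)=m$ and every buyer pays $q$ per click. A bidder who buys nothing also demands nothing at $q$. So each $j$ has a subgradient $\kappa_j>0$ of $\phi_j$ at $qx_j^*$ such that $q\kappa_j$ is a supergradient of $V_j$ at $x_j^*$. Let her report an infinite budget and
\[
\hat\phi_j'=\min\{\phi_j',\kappa_j\},\qquad \hat V_j'=\max\{V_j',q\kappa_j\}+\mathbf 1_{[0,x_j^*)} .
\]
This is an overstatement. Moreover $\hat w_j\ge q$ everywhere, with strict inequality when $z<x_j^*$, and with equality when $z\ge x_j^*$ and $p\ge qx_j^*$.

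It follows that $\hat d_j\ge q$ and that $(q,\dots,q)$ supports $x^*$ for $\hat d$. By Proposition~\ref{p:tar}, $\hat P_j(z)\ge qz$ on $[0,m]$, with equality on $[0,x_j^*]$. So $\hat g_j$ exceeds $q$ before $x_j^*$ and equals $q$ afterwards. The allocation is therefore $x^*$, and $j$ pays $qx_j^*$. A deviation brings her some $z$ clicks at a cost of at least $qz$, which is no better.
\end{proof}

\section{Several Goods}

Now let there be several divisible goods, each in unit supply. Values are additive across goods, and a bidder's utility is her value minus her payment, as long as the payment is within her hard budget. Budgets $0<b_1\le\dots\le b_n<\infty$ are fixed and public, with total $B$. A report understates if it raises no marginal value of any good. We consider two domains.
\begin{enumerate}
\item[(a)] There are two goods, $A$ and $C$. Values are linear in $C$. In $A$ they are concave, nondecreasing, and piecewise linear with at most two pieces.
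\item[(b)] There are three goods, $A$, $A'$ and $C$, and all values are linear.
\end{enumerate}
In both domains, marginal values can be any nonnegative numbers.

\begin{theorem}\label{th:imp}
Let $n\ge3$. On either domain, every semi-truthful, individually rational and Pareto optimal auction raises less than $b_1+b_2$ at some profile where every bidder values $C$ at $2B$ or more per unit.
\end{theorem}

At such a profile, posting the price $B$ for $C$ alone collects every budget. So does every market clearing outcome, since a bidder with money left over would force the price of $C$ up to $2B$. With equal budgets, the auction therefore raises less than a $2/n$ fraction of the market clearing revenue. The theorem allows negative payments.

\begin{proof}
Let bidders $3,\dots,n$ value $C$ at $2B$ per unit and the other goods at zero. Call bidders 1 and 2 the \emph{traders}. A trader's type $(t,V)$ has \emph{scale} $t\ge4B$. It assigns the value $t\,(V(a)+c)$ to $c$ units of $C$ and a bundle $a$ of the other goods. We call $V(a)+c$ her \emph{score}. Suppose that revenue is at least $b_1+b_2$ at all such profiles. We begin with three observations.

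\emph{Both traders always pay their whole budgets.} Neither pays more, by individual rationality. If one pays less, some bidder $j\ge3$ pays a positive amount and so holds some $C$. The trader could buy a little of it from $j$ at $3B$ per unit, a Pareto improvement. Consequently, semi-truthfulness says that no understatement raises a trader's true score.

\emph{Every score is at least $\omega:=b_1/(4B)$.} A trader can understate to the type $(4B,0)$. She then pays at least $b_1$, so she must receive at least $\omega$ units of $C$.

\emph{The traders have no gains from barter.} This follows from Pareto optimality. For the same reason, when their functions $V$ are strictly increasing, they hold the entire supply of the goods other than $C$.

\medskip
\emph{Domain (a).} We claim that if both traders have linear $V$, with slopes $\sigma_1>\sigma_2\ge1$ and any scales, then trader 2's score is at most 1. The same holds with the roles exchanged.

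Fix trader 1's type. Let $\eta=\omega/4$ and $\delta=\omega/(2\sigma_1)$. For $k\in[0,1]$ define
\[
V^k(a)=\sigma_2\min\{a,k\}+\eta\,(a-k)^+ .
\]
We first show that when trader 2 has type $(t,V^k)$, she receives
\begin{equation}\label{eq:short}
a_2\le k':=(k-\delta)^+ .
\end{equation}
Suppose $a_2>0$. Then $c_1=0$, since otherwise trader 1 could give $C$ for $A$ at a rate between $\sigma_2$ and $\sigma_1$. Let trader 1 understate her slope to $2\eta$, keeping her scale, and receive $(\hat a,\hat c)$. Her reported score is at least $\omega$, so $\hat c\ge\omega/2$. As she now holds some $C$, the absence of gains from barter implies that trader 2 holds at most $k$ units of $A$. So $\hat a\ge1-k$, and semi-truthfulness gives
\[
\sigma_1(1-a_2)\ge\sigma_1(1-k)+\omega/2 .
\]
This proves \eqref{eq:short}.

Next, $(t,V^k)$ understates $(t\sigma_2/\eta,V^{k'})$. By \eqref{eq:short}, the two types give the same score to the bundle that the first receives. Hence the second type obtains at least as high a score as the first. Start at $k=1$, which is the linear type, and repeat this step. After finitely many steps we reach $k=0$, where $a_2=0$ and the score is $c_2\le1$. This proves the claim.

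Now give trader 2 scale $4B$ and slope 4. If trader 1 has scale $4B$ and slope 5, the claim gives $a_2\le1/4$, and so $a_1\ge3/4$. That type of trader 1 understates the type with scale $8B$ and slope 3, whose score must therefore be at least $9/4$. But slope 3 is below slope 4, so by the claim this score is at most 1. This is a contradiction.

\medskip
\emph{Domain (b).} Write $V(a)=\theta\cdot a$, with $\theta\in(0,\infty)^2$ and $a\in[0,1]^2$. Fix a nonprincipal ultrafilter on the integers $t\ge4B$. For each $(\theta_1,\theta_2)$, take the limit of the traders' bundles along it, first as $t_1\to\infty$ and then as $t_2\to\infty$. The limits exist because bundles are bounded. They define a rule that assigns bundles $(a_i,c_i)\ge0$ to each $(\theta_1,\theta_2)$, with the following properties.
\begin{enumerate}
\item[(R1)] $a_1+a_2=(1,1)$ and $c_1+c_2\le1$.
\item[(R2)] If one trader has a strictly higher ratio of values for good $G$ to good $H$ than the other, then either she holds no $H$ or the other holds no $G$.
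\item[(R3)] Each trader's score $\theta_i\cdot a_i+c_i$ is positive.
\item[(R4)] No trader can raise her score by reporting any other $\theta_i'$.
\end{enumerate}
The first three are inherited from our observations, because scores are at least $\omega$ and (R2) says that certain products of holdings vanish.

For (R4), fix $\theta_i$, $\theta_i'$ and $t_i'$. The type with scale $t_i'$ and vector $\theta_i'$ understates the type with scale $t_i$ and vector $\theta_i$ once $t_i$ is large, whatever the other trader's type. This gives an inequality between scores. For trader 1, take limits in it in the order $t_1,t_1',t_2$. For trader 2, use the order $t_1,t_2,t_2'$. This yields (R4), and the next proposition completes the proof.
\end{proof}

\begin{proposition}\label{p:barter}
No rule on $\big((0,\infty)^2\big)^2$ satisfies (R1)--(R4).
\end{proposition}

\begin{proof}
In the Appendix.
\end{proof}

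\section{Conclusion and Discussion}

For one good, the combination of properties that Sort-Cut introduced does not depend on linear values or hard budgets. Tariff-Cut is semi-truthful and Pareto optimal for all concave values and convex costs of payment, and it has a revenue floor that overstatement cannot lower. For two goods with diminishing returns, or three linear goods, semi-truthfulness and Pareto optimality leave no constant fraction of the market clearing revenue in the worst case.

Our guarantees have limits. We show that the floor $\rho m$ is monotone in the reports, but not that revenue itself is. Pareto optimality refers to the reported types. For the true types we establish it under truthful reports and in the equilibrium of Proposition~\ref{p:eq}, but not in every equilibrium.

The proof of Theorem~\ref{th:main} uses only that $X$ is a downward closed polytope whose support function is submodular. It therefore applies to every polymatroid, including the multi-keyword environments of Goel et al. (2012), in which a bidder values all her clicks alike. We have no bound comparable to Theorem~\ref{th:rev} there.

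Theorem~\ref{th:imp} uses bidders with very large values and bidders with zero values for some goods. It would be useful to know how much revenue can be guaranteed when values lie in a bounded positive range. It is also open whether two goods with linear values admit a semi-truthful, Pareto optimal auction with good revenue.

\section{Appendix}

\subsection{Proof of Proposition \ref{p:sub}}

Subtract $\varepsilon z$ from every curve in both profiles. The objectives become strictly concave, and as $\varepsilon\downarrow0$ their maximizers converge to $\xi(f)$ and $\xi(\hat f)$. So it suffices to compare the maximizers $x$ and $\hat x$ for a fixed $\varepsilon>0$. Let $\lambda$ and $\hat\lambda$ support them for the perturbed curves. Inequality \eqref{eq:sub}, which holds for vectors of any sign, gives
\[
\sum_j(\lambda_j-\hat\lambda_j)^+(x_j-\hat x_j)\ge0 .
\]
If $j\ne i$ and $x_j>\hat x_j$, then for $z$ between them
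\[
\lambda_j\le f_j(z)-\varepsilon z\le\hat f_j(z)-\varepsilon z\le\hat\lambda_j .
\]
So no term with $j\ne i$ is positive. If $\hat x_i>x_i$, then for $x_i<z<z'<\hat x_i$
\[
\lambda_i\ge f_i(z)-\varepsilon z>\hat f_i(z')-\varepsilon z'\ge\hat\lambda_i .
\]
So the $i$th term is negative, a contradiction. \qed

\subsection{Proof of Proposition \ref{p:tar}}

(a) Suppose that $(T_i^{\hat f})'(z)<q<(T_i^f)'(z)$ at a point $z\in(0,\gamma_1)$ where both tariffs are differentiable. Give bidder $i$ the constant curve $q$ in both profiles. Then $\xi_i(f)$ maximizes $qy-T_i^f(y)$ over $y\in[0,\gamma_1]$, and so $\xi_i(f)<z$. Likewise $\xi_i(\hat f)>z$. This contradicts Proposition~\ref{p:sub}. The inequality between derivatives thus holds almost everywhere, and by right continuity everywhere.

(b) Let $z<x_i$, and let $y\in X$ have $y_i=z$. Because $\lambda$ supports $x$,
\[
\sum_{j\ne i}\Big(\int_0^{y_j}f_j-\int_0^{x_j}f_j\Big)\le\sum_{j\ne i}\lambda_j(y_j-x_j)\le\lambda_i(x_i-z).
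\]
Hence $T_i^f(x_i)-T_i^f(z)=F_i(z)-F_i(x_i)\le\lambda_i(x_i-z)$. By convexity, $(T_i^f)'(z)\le\lambda_i$. \qed

\subsection{Proof of Proposition \ref{p:barter}}

Suppose such a rule exists. We show that trader 1 receives all of $A$ and $A'$ whenever $\theta_2=(1,1)$ and her own values are higher. Write $\theta'\gg\theta$ for strict inequality in both coordinates.

\medskip
\emph{Step 1: trader 1's bundle when her values are higher.} Fix $\theta_2=\theta=(\alpha,\beta)$, and consider $\theta_1=(\alpha_1,\beta_1)\gg\theta$. By (R1) and (R2), either $a_1=(1,1)$ or $c_1=0$. If $a_1=(1,1)$ for one such $\theta_1$, then by (R4) the same is true for all of them. In that case put $y(\theta)=z(\theta)=(1,1)$.

Otherwise $c_1=0$ for all $\theta_1\gg\theta$. If $\alpha_1/\beta_1>\alpha/\beta$, then by (R2) $a_1$ lies on the broken line from $(0,0)$ through $(1,0)$ to $(1,1)$. This line is totally ordered, so by (R4) all these types receive the same $a_1$, which we call $y(\theta)$. Similarly, all $\theta_1\gg\theta$ with $\alpha_1/\beta_1<\alpha/\beta$ receive the same point $z(\theta)$ on the broken line through $(0,1)$. Letting $\theta_1$ approach $2\theta$ from either side in (R4) gives $\theta\cdot y(\theta)=\theta\cdot z(\theta)$.

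In both cases we may therefore define
\[
e(\theta):=\theta\cdot y(\theta)=\theta\cdot z(\theta),
\]
and $e(\theta)>0$ by (R3).

Given finitely many types of trader 2, a single $\theta_1$ exceeds all of them and has a higher ratio than all of them. Against this $\theta_1$, trader 2 receives $(1,1)-y(\theta)$. Adding her two incentive constraints for $\theta$ and $\theta'$, and arguing likewise for $z$, we obtain
\begin{equation}\label{eq:wmon}
(\theta'-\theta)\cdot\big(y(\theta')-y(\theta)\big)\le0,\qquad(\theta'-\theta)\cdot\big(z(\theta')-z(\theta)\big)\le0 .
\end{equation}
In particular, $\theta'\gg\theta$ implies $y(\theta')\le y(\theta)$ and $z(\theta')\le z(\theta)$.

\medskip
\emph{Step 2: $e(r,r)>r$ for every $r>0$.} Suppose $e(r,r)\le r$. Then $y(r,r)\le(1,0)$ and $z(r,r)\le(0,1)$. So throughout the quadrant $(r,\infty)^2$,
\[
y(\theta)=\big(e(\theta)/\alpha,\,0\big),\qquad z(\theta)=\big(0,\,e(\theta)/\beta\big).
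\]
By \eqref{eq:wmon}, $e/\alpha$ does not fall when $\alpha$ strictly decreases, whatever happens to $\beta$. Likewise, $e/\beta$ does not fall when $\beta$ strictly decreases.

For any two points $(\alpha,\beta)$ and $(\alpha',\beta')$ of the quadrant, pass from the first to the second through $(\alpha-\varepsilon,\beta'+\varepsilon)$. This gives
\[
e(\alpha',\beta')\ge\frac{\beta'}{\beta'+\varepsilon}\cdot\frac{\alpha-\varepsilon}{\alpha}\cdot e(\alpha,\beta).
\]
Letting $\varepsilon\downarrow0$ shows that $e$ is a constant $e_0>0$ on the quadrant.

Now consider the types $\theta^k=(2^kr,2^kr)$ of trader 2, for $k=1,\dots,K$, against a single $\theta_1$ as in Step 1. Type $\theta^k$ receives $\big(1-e_0/(2^kr),\,1\big)$ and some amount $c^k$ of $C$. She does not gain by reporting $\theta^{k+1}$, so
\[
c^k-e_0\ge c^{k+1}-e_0/2 .
\]
Thus $c^k$ falls by at least $e_0/2$ at each step. Since $c^k\in[0,1]$, this is impossible for large $K$.

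\medskip
\emph{Step 3: $y(1,1)=(1,1)$.} By Step 2, $y(2,2)\ge(1,0)$ and $z(2,2)\ge(0,1)$. Put $\bar e(\theta)=\alpha+\beta-e(\theta)\ge0$. Throughout the square $(0,2)^2$,
\[
y(\theta)=\big(1,\,1-\bar e(\theta)/\beta\big),\qquad z(\theta)=\big(1-\bar e(\theta)/\alpha,\,1\big).
\]
By \eqref{eq:wmon}, $\bar e/\beta$ does not fall when $\beta$ strictly increases, and $\bar e/\alpha$ does not fall when $\alpha$ strictly increases. So $\bar e$ does not fall when either coordinate strictly increases, whatever happens to the other.

Passing from $(\alpha,\beta)$ to $(\alpha',\beta')$ through $(\alpha+\varepsilon,\beta'-\varepsilon)$ shows that $\bar e$ is constant on the square. Since $y\ge0$, we have $\bar e\le\beta$ for arbitrarily small $\beta$. Hence $\bar e=0$, and $y(1,1)=(1,1)$.

\medskip
\emph{Step 4.} Conditions (R1)--(R4) are symmetric in the two traders. So at $\theta_1=\theta_2=(1,1)$, either trader could obtain all of $A$ and $A'$ by changing her report. By (R4), each has a score of at least 2. But by (R1) their scores sum to at most 3. \qed

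\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baisa, B. (2016). Overbidding and inefficiencies in multi-unit Vickrey auctions for normal goods. \emph{Games and Economic Behavior} 99.
\item Baisa, B. (2020). Efficient multiunit auctions for normal goods. \emph{Theoretical Economics} 15, 361--413.
\item Bhattacharya, S., V. Conitzer, K. Munagala, and L. Xia (2010). Incentive compatible budget elicitation in multi-unit auctions. \emph{SODA}. arXiv:0904.3501.
\item Colini-Baldeschi, R., M. Henzinger, S. Leonardi, and M. Starnberger (2011). On multiple round sponsored search auctions with budgets. arXiv:1112.6361.
\item Dobzinski, S., R. Lavi, and N. Nisan (2012). Multi-unit auctions with budget limits. \emph{Games and Economic Behavior} 74, 486--503.
\item D\"utting, P., M. Henzinger, and M. Starnberger (2012). Auctions with heterogeneous items and budget limits. arXiv:1209.6448.
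\item Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87.
\item Goel, G., V. Mirrokni, and R. Paes Leme (2012). Polyhedral clinching auctions and the AdWords polytope. \emph{STOC}. arXiv:1201.0404.
\item Goel, G., V. Mirrokni, and R. Paes Leme (2014). Clinching auctions beyond hard budget constraints. \emph{EC}. arXiv:1404.5000.
\item Hafalir, I. E., R. Ravi, and A. Sayedi (2012). A near Pareto optimal auction with budget constraints. \emph{Games and Economic Behavior} 74, 699--708. Preprint: Multi-unit auctions with budget constraints, arXiv, 2009.
\item Lavi, R., and M. May (2012). A note on the incompatibility of strategy-proofness and Pareto-optimality in quasi-linear settings with public budgets. \emph{Economics Letters} 115.
\item Schummer, J. (1997). Strategy-proofness versus efficiency on restricted domains of exchange economies. \emph{Social Choice and Welfare} 14, 47--56.
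\item Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 305--321.
\item Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance} 16, 8--37.
\end{list}

\end{document}
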